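# A Short Proof of Safety for the Robust Adaptive Discrete-Time Control Barrier Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a simpler proof of the robust adaptive safety theorem of Liu, Alan, Shi, and De Schutter. The theorem concerns input-affine discrete-time systems that evolve in a given state domain, with bounded disturbances and a bounded unknown parameter that enters linearly. For a Lipschitz barrier function satisfying an offline certificate, and an estimator with valid error bounds, it states that an online input condition is feasible and renders two sequences of safe sets invariant. The original proof derives a difference inequality for a barrier function penalized by the estimation error. Here, that derivation is replaced by one scalar bound and the triangle inequality, which treat both sequences at once. The hypotheses and constants are unchanged, and invariance of the unpenalized safe sets is obtained without an initial safety margin.

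## 1 Introduction

A safety-critical controller must keep the state inside a prescribed set at all times. Control Barrier Functions (CBFs) turn this requirement into an inequality on the input, both in continuous time [3] and in discrete time [1], [2]. Because the inequality is evaluated on a model, its guarantee depends on how model errors are accounted for.

For parametric uncertainty, Taylor and Ames [10] subtract a quadratic form in the estimation error from the barrier function and study the evolution of the result. Lopez, Slotine, and How [7] reduce the conservatism of this construction using error bounds, and recent designs are analyzed in the same way [9]. For Discrete-Time CBFs (DT-CBFs), a bounded prediction error can be absorbed by a Lipschitz margin; see, e.g., [8, Theorem 1].

Liu, Alan, Shi, and De Schutter [6] combine the quadratic penalty with a Lipschitz margin in a certificate that admits general parameter estimators. The proof of their main result [6, Theorem 2], which appears to be the only one available, follows the continuous-time pattern: it bounds the increment of the penalized barrier function by a class-$\mathcal K$ function of its current value. However, as Cavorsi et al. [4] point out for known dynamics, discrete-time invariance depends only on the next value of the barrier function, and the class-$\mathcal K$ term can be discarded.

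This note carries that observation over to the adaptive setting. Its contributions are the following:

- A self-contained proof of [6, Theorem 2] is given that uses neither the increment of the penalized barrier function nor a difference inequality for it.
- The two invariance claims of the theorem become instances of a single statement. As a result, the claim for the unpenalized safe sets holds from every safe initial state.

The certificate and the controller are those of [6], and a barrier function satisfying the certificate is taken as given. Section 2 fixes the setting. Section 3 states the theorem and compares the two proofs. Section 4 gives an example in which the estimates are attained, and Section 5 concludes. The proof is in Appendix A.

## 2 Preliminaries

This section recalls the system and the class of estimators considered in [6].

### 2.1 Notation

The vector $p$-norm is $\|\cdot\|_p$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The class $\mathcal K_{\mathrm e}$ consists of the continuous, strictly increasing functions $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. The class $\mathcal C_{\mathrm{SI}}$ consists of the functions with $\alpha(s)<s$ for all $s>0$. Every $\alpha\in\mathcal K_{\mathrm e}\cap\mathcal C_{\mathrm{SI}}$ thus satisfies $\alpha(s)\le\max\{s,0\}$ or, equivalently,

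$$
b-\alpha(b-c)\ \ge\ \min\{b,c\}\qquad\text{for all } b,c\in\mathbb R. \tag{1}
$$

### 2.2 System description

The plant is

$$
x_{t+1}=f(x_t,u_t;\theta^*)+w_t,\qquad f(x,u;\theta)=f_{\mathrm d}(x)-\phi(x)^\top\theta+g(x)u, \tag{2}
$$

where $f_{\mathrm d}$, $\phi$, and $g$ are known. The state lies in a compact set $\mathcal X\subset\mathbb R^n$ and the input in a closed set $\mathcal U\subseteq\mathbb R^m$. The unknown constant $\theta^*$ belongs to a polytope $\Theta\subset\mathbb R^q$. The disturbance belongs to a polytope $\mathcal W$, and $\overline w:=\max_{w\in\mathcal W}\|w\|$.

**Remark 1.** As in [6], it is part of the model that the closed loop takes states in $\mathcal X$ to states in $\mathcal X$. The barrier function is defined on this domain, and an inequality that evaluates it at a predicted state is understood to require that the value be defined.

### 2.3 Online parameter estimation

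At time $t$, the estimator supplies a polytope $\Theta_t\subseteq\Theta$ containing $\theta^*$, a point estimate $\hat\theta_t\in\Theta$, and its update $\hat\theta_{t+1}\in\Theta$. These may depend on the data observed so far. Fix $p\in\{1,2\}$ and define

$$
e_t:=\hat\theta_t-\theta^*,\qquad \delta_t:=\hat\theta_{t+1}-\hat\theta_t,
$$

$$
\varepsilon_t:=\max_{\theta\in\Theta_t}\|\theta-\hat\theta_t\|_p,\qquad \bar\varepsilon:=\max_{\theta,\theta'\in\Theta}\|\theta-\theta'\|_p .
$$

Since $\|\cdot\|\le\|\cdot\|_p$, these definitions give

$$
e_{t+1}=e_t+\delta_t,\qquad \|e_t\|\le\varepsilon_t\le\bar\varepsilon. \tag{3}
$$

**Assumption 1.** There is a constant $\bar\delta$ such that $\|\delta_t\|\le\bar\delta$ for all $t$.

## 3 Robust adaptive safe control

This section restates the certificate and the input condition of [6], presents the safety theorem, and explains where its proof becomes simpler.

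### 3.1 Problem formulation

Let $B:\mathcal X\times\Theta\to\mathbb R$ be Lipschitz continuous, with constants $L_x,L_\theta\ge0$ such that

$$
|B(x,\theta)-B(x',\theta')|\le L_x\|x-x'\|+L_\theta\|\theta-\theta'\| \tag{4}
$$

throughout its domain. Write $\Delta B(x,u;\theta):=B(f(x,u;\theta),\theta)-B(x,\theta)$. Given $\gamma>0$, the robustness margins of [6] are values of the function

$$
M(x,\varepsilon,d):=L_x\big(\|\phi(x)\|\varepsilon+\overline w\big)+L_\theta d+\frac{2\varepsilon d+d^2}{2\gamma}, \tag{5}
$$

which is nondecreasing in $\varepsilon\ge0$ and $d\ge0$. In the notation of [6], $M(x,\bar\varepsilon,\bar\delta)=L_{B,x}\overline w+E^\star_\theta(x)$ and $M(x,\varepsilon_t,\|\delta_t\|)=L_{B,x}\overline w+E_{\theta,t}(x)$.

**Definition 1 (Robust adaptive DT-CBF [6]).** A function $B$ satisfying (4) is a *robust adaptive DT-CBF*, with $\gamma>0$ and $\alpha\in\mathcal K_{\mathrm e}\cap\mathcal C_{\mathrm{SI}}$, if for each $x\in\mathcal X$ some $u\in\mathcal U$ satisfies

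$$
\min_{\theta\in\Theta}\Delta B(x,u;\theta)-M(x,\bar\varepsilon,\bar\delta)\ \ge\ -\alpha\Big(\min_{\theta\in\Theta}B(x,\theta)-\frac{\bar\varepsilon^2}{2\gamma}\Big). \tag{6}
$$

The certificate (6) is checked offline. Online, the input is chosen from the set $\mathcal U_{\mathrm{ras},t}(x)$ of all $u\in\mathcal U$ such that

$$
\Delta B(x,u;\hat\theta_t)-M(x,\varepsilon_t,\|\delta_t\|)\ \ge\ -\alpha\Big(B(x,\hat\theta_t)-\frac{\varepsilon_t^2}{2\gamma}\Big). \tag{7}
$$

**Definition 2 (Timed robust safety [6]).** Let $T\in\mathbb N\cup\{+\infty\}$. A closed-loop system is *robustly safe* with respect to subsets $\{\mathcal S_t\}_{t=0}^T$ of $\mathcal X$ if $x_0\in\mathcal S_0$ and, for every $0\le t<T$ and $w_t\in\mathcal W$, $x_t\in\mathcal S_t$ implies $x_{t+1}\in\mathcal S_{t+1}$.

### 3.2 Safety guarantee

Let $\Gamma$ be symmetric positive definite with smallest eigenvalue $\gamma$. The two sequences of safe sets in [6] are

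$$
\mathcal S_{B,\hat\theta_t}:=\{x\in\mathcal X\mid B(x,\hat\theta_t)\ge0\},\qquad
\mathcal S_{\mathrm{ra},t}:=\{x\in\mathcal X\mid B(x,\hat\theta_t)\ge\tfrac12e_t^\top\Gamma^{-1}e_t\}.
$$

Both have the form

$$
\mathcal S_t(P):=\{x\in\mathcal X\mid 2\gamma B(x,\hat\theta_t)\ge\|Pe_t\|^2\},\qquad P\in\mathbb R^{q\times q},\quad \|P\|\le1. \tag{8}
$$

The first corresponds to $P=0$. The second corresponds to $P=P_\Gamma:=\sqrt\gamma\,\Gamma^{-1/2}$, which has norm one.

**Theorem 1 (Robust adaptive safety).** *In the setting of Section 2, let Assumption 1 hold, let $B$ be a robust adaptive DT-CBF, and let $T\in\mathbb N\cup\{+\infty\}$.*

*(i) The set $\mathcal U_{\mathrm{ras},t}(x)$ is non-empty for all $x\in\mathcal X$ and $0\le t<T$.*

*(ii) Let $\pi_t(x)\in\mathcal U_{\mathrm{ras},t}(x)$ for all such $x$ and $t$. If $\|P\|\le1$ and $x_0\in\mathcal S_0(P)$, then the system (2) with $u_t=\pi_t(x_t)$ is robustly safe with respect to $\{\mathcal S_t(P)\}_{t=0}^T$.*

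*In particular, if $x_0\in\mathcal S_{\mathrm{ra},0}$, this closed-loop system is robustly safe with respect to both $\{\mathcal S_{\mathrm{ra},t}\}_{t=0}^T$ and $\{\mathcal S_{B,\hat\theta_t}\}_{t=0}^T$. For the latter sequence, $x_0\in\mathcal S_{B,\hat\theta_0}$ suffices.*

Appendix A contains the proof. Part (i) and the conclusion for $x_0\in\mathcal S_{\mathrm{ra},0}$ together are the full statement of [6, Theorem 2].

**Remark 2.** The proof has a geometric meaning. For $x_t\in\mathcal S_{B,\hat\theta_t}$, put $\rho_t:=\sqrt{2\gamma B(x_t,\hat\theta_t)}$. Then $x_t\in\mathcal S_{\mathrm{ra},t}$ says that $\theta^*$ lies in the ball of radius $\rho_t$ around $\hat\theta_t$, in the norm $\|P_\Gamma\,\cdot\|$. By (3), this remains true if the radius is capped at $\varepsilon_t$. Inequality (A.1) implies

$$
\rho_{t+1}\ \ge\ \min\{\rho_t,\varepsilon_t\}+\|\delta_t\|.
$$

The new radius exceeds the capped one by at least the distance the center moves, so $\theta^*$ stays in the ball. Passing from a quadratic function to its square root is a familiar device in Lyapunov analysis [5, Section 9.3].

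### 3.3 Comparison with the original proof

The proof in [6, Appendix A] works with the penalized function $B_{\mathrm{ra},t}(x):=B(x,\hat\theta_t)-\frac12e_t^\top\Gamma^{-1}e_t$. Most of it is spent establishing

$$
B_{\mathrm{ra},t+1}(x_{t+1})-B_{\mathrm{ra},t}(x_t)\ \ge\ -\alpha\big(B_{\mathrm{ra},t}(x_t)\big). \tag{9}
$$

To do so, it expands the increment of the quadratic form, bounds the resulting cross and square terms, and combines them with a Lipschitz estimate and (7). It then uses monotonicity to replace the error bound inside $\alpha$ by the true error. Invariance of $\mathcal S_{\mathrm{ra},t}$ is deduced from (9), and a further step transfers safety to $\mathcal S_{B,\hat\theta_t}$ by inclusion, along trajectories starting in $\mathcal S_{\mathrm{ra},0}$.

The present proof keeps two ingredients of [6]: the monotonicity argument for feasibility and the Lipschitz estimate. It then removes $\alpha$ by (1), before any penalty is introduced. The resulting lower bound on the next value of $B$ contains none of $\alpha$, $\Gamma$, and $e_t$. A single triangle inequality turns it into both invariance claims, so the derivation of (9) and the transfer step are no longer needed.

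**Remark 3.** In [6], inequality (9) is reused to study recovery from unsafe initial states. That is a separate result, and it is not reproved here.

## 4 Numerical example

Consider the scalar system $x_{t+1}=u_t-\theta^*+w_t$ with

$$
\theta^*=1,\qquad \Theta=\mathcal W=[-1,1],\qquad \mathcal U=[0,26],\qquad \mathcal X=[-2,27].
$$

All predicted and true successors lie in $\mathcal X$. Take $B(x,\theta)=x+\theta$, $L_x=L_\theta=1$, $\Gamma=\gamma=1/2$, and $\alpha(s)=s/2$. The estimator is deliberately poor: $\Theta_t=\Theta$, $\hat\theta_0=0$, and $\hat\theta_t=-1$ for $t\ge1$, so that $\bar\delta=1$.

The certificate (6) reads $u\ge(x+25)/2$, which $u=26$ satisfies throughout $\mathcal X$. At $t=0$, the input condition (7) reads $u\ge(x+13)/2$.

Let $x_0=1$, so that $B(x_0,\hat\theta_0)=1=e_0^2$. The admissible input $u_0=7$ and the disturbance $w_0=-1$ give $x_1=5$ and $B(x_1,\hat\theta_1)=4=e_1^2$. With $P=P_\Gamma=1$, every inequality in (A.1) and (A.2) is then an equality. Under the same disturbance, any smaller input gives $x_1\notin\mathcal S_{\mathrm{ra},1}$.

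The initial state $x_0=0$ lies in $\mathcal S_{B,\hat\theta_0}$ but not in $\mathcal S_{\mathrm{ra},0}$. It is outside the hypothesis of [6, Theorem 2], while Theorem 1 guarantees $B(x_t,\hat\theta_t)\ge0$ for all $t$ under every admissible policy.

## 5 Conclusions and future work

The safety theorem of [6] has been proved under its original hypotheses without a difference inequality for the penalized barrier function. After the Lipschitz estimate, invariance follows from the bound $\alpha(s)\le\max\{s,0\}$ and the triangle inequality. It would be of interest to see whether the same argument shortens the analysis of adaptive barrier functions of higher relative degree.

## Appendix A. Proof of Theorem 1

**Proof.** Fix $0\le t<T$ and $x\in\mathcal X$, and write $b=B(x,\hat\theta_t)$, $\varepsilon=\varepsilon_t$, and $d=\|\delta_t\|$.

(i) Take $u\in\mathcal U$ satisfying (6). Replace both minima by the values at $\hat\theta_t\in\Theta$, and replace $\bar\varepsilon$ and $\bar\delta$ by $\varepsilon\le\bar\varepsilon$ and $d\le\bar\delta$. By the monotonicity of $M$ and $\alpha$, the left side does not decrease and the right side does not increase. Hence $u$ satisfies (7).

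(ii) Let $x\in\mathcal S_t(P)$, $u=\pi_t(x)$, and $w\in\mathcal W$. The successor $x^+=f(x,u;\theta^*)+w$ differs from the prediction $f(x,u;\hat\theta_t)$ by $\phi(x)^\top e_t+w$, and $\|e_t\|\le\varepsilon$. Applying (4), (7), and (1), in this order, gives

$$
\begin{aligned}
B(x^+,\hat\theta_{t+1})
&\ge B\big(f(x,u;\hat\theta_t),\hat\theta_t\big)-L_x\big(\|\phi(x)\|\varepsilon+\overline w\big)-L_\theta d\\
&\ge b-\alpha\Big(b-\frac{\varepsilon^2}{2\gamma}\Big)+\frac{2\varepsilon d+d^2}{2\gamma}
\ \ge\ \frac{\min\{2\gamma b,\varepsilon^2\}+2\varepsilon d+d^2}{2\gamma}.
\end{aligned}
\tag{A.1}
$$

The number $r:=\|Pe_t\|$ satisfies $r^2\le2\gamma b$ because $x\in\mathcal S_t(P)$, and $r\le\varepsilon$ because $\|P\|\le1$. By (A.1) and the triangle inequality,

$$
2\gamma B(x^+,\hat\theta_{t+1})\ \ge\ (r+d)^2\ \ge\ \|Pe_t+P\delta_t\|^2=\|Pe_{t+1}\|^2. \tag{A.2}
$$

Thus $x^+\in\mathcal S_{t+1}(P)$. The final assertions are the cases $P=P_\Gamma$ and $P=0$, since $\mathcal S_0(P_\Gamma)\subseteq\mathcal S_0(0)$. ∎
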